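# Influence Functions Beyond First Order: Exact Minimax and Adaptive Rates for Functionals of Several Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax rate for estimating a functional of one or more Hölder densities, given only the regularity of its influence function. The influence function may have any order of smoothness in the densities and may involve their derivatives. The rate has infinitely many phases: each order of the von Mises expansion is the bottleneck for some range of parameters. We also find the cost of not knowing the smoothness of the densities. Apart from one boundary value, adaptation is free unless the quadratic term is the bottleneck, in which case it costs an exact power of $\log n$.

## 1 Introduction

Entropies, divergences, mutual informations and score-based discrepancies are smooth functionals of probability densities. A general way to estimate them is to evaluate the functional at a pilot estimate and correct the result with the influence function.

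Kandasamy, Krishnamurthy, Póczos, Wasserman and Robins [1] analysed this method for $s$-Hölder densities in $d$ dimensions. If $n$ is the smaller sample size, their data-split and leave-one-out estimators have mean squared error $O(n^{-4s/(2s+d)}+n^{-1})$. The data-split estimator is asymptotically normal for $s>d/2$. Their lower bound is $n^{-8s/(4s+d)}+n^{-1}$, which leaves a gap when $s<d/2$.

The main hypothesis of [1] is that the influence function is $L_2$-Lipschitz in the densities. Many functionals are smoother than this. Others, such as the Fisher divergence, violate it because their influence functions contain derivatives. We therefore describe an influence function by its order of smoothness $\alpha>0$ in the densities and by the number $a\in[0,s)$ of derivatives it uses. The setting of [1] corresponds to $(a,\alpha)=(0,1)$. Put $t=s-a$ and

$$
\rho_k=\frac{s+(k-1)t}{2s+d-d/k},\qquad \rho_*=\frac{s+\alpha t}{2s+d},\qquad \rho=\min\{\rho_*,\rho_1,\rho_2,\rho_3,\dots\}. \tag{1}
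$$

Note that $\rho_1=1/2$. Our contributions are as follows.

1. We prove that the minimax mean squared error over this class of functionals is of order $n^{-2\rho}$, for all $s,a,\alpha,d$ and with no logarithmic gap. Every $\rho_k$ is the minimum in (1) for some parameters.
2. We construct an estimator that does not know $s$. Except at one value of $s$, its risk is $O(n^{-2\rho}+(\sqrt{\log n}/n)^{2\rho_2})$. We prove that the extra term is necessary.
3. We show that the rate is parametric exactly when $t\ge t_c:=d/(2\min\{\alpha,2\})$. Both estimators are asymptotically normal when $t>t_c$.
4. We account for the gap in [1]. Under the Lipschitz hypothesis alone, their upper bound is sharp. For $a=0$, the rate moves to their lower bound as $\alpha$ increases, and reaches it by $\alpha=3$.

**History.** The threshold $d/4$ and the exponent $\rho_2$ come from work on integral functionals [2, 3, 4]. Cubic corrections below the threshold appear in [5, 7], and the functionals $\int f^pg^{p'}$ of two densities in [8]. Efromovich and Low [9] found the logarithmic cost of adaptation for quadratic functionals. The study of general smooth functionals, in Gaussian white noise, goes back to Ibragimov, Nemirovski and Khasminskii [11, 12].

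We borrow several ideas. Estimating Taylor terms from independent folds follows Koltchinskii and Li [14]. Hyperbolic truncation of higher-order terms is due to Robins et al. [6] and Tchetgen et al. [7]. Tuning a higher-order estimator by second-order statistics is due to Mukherjee et al. [10]. The lower bounds adapt moment matching [15], Nemirovski's bump construction [12] and the argument of [9].

## 2 Preliminaries

We observe $q$ independent samples. Sample $i$ consists of $n_i$ independent draws $X_{i,r}$ from a density $f_i$ on $\mathcal X=[0,1]^d$. Write $f=(f_1,\dots,f_q)$, order the samples so that $n:=n_1=\min_i n_i$, and put $\ell=\log n$. Let $\mathbf 1$ be the tuple of uniform densities and let $H=\{v\in L_2(\mathcal X)^q:\int v_i=0\text{ for all }i\}$.

Fix an upper bound $\bar s$ on $s$. In each component take a boundary-corrected orthonormal wavelet basis of regularity greater than $\lceil\bar s\rceil$ [18, §4.3]. Rotate the coarsest level so that it contains the constant function, and remove that function. This gives an orthonormal basis $\{\phi_\lambda:\lambda\in\Lambda_j,\ j\ge j_0\}$ of $H$ with

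$$
|\Lambda_j|\le C2^{jd},\qquad \Big\|\sum_{\lambda\in\Lambda_j}|D^r\phi_\lambda|\Big\|_\infty\le C2^{j(|r|+d/2)}\quad(|r|\le\lceil\bar s\rceil). \tag{2}
$$

Write $v_\lambda=\langle v,\phi_\lambda\rangle$, $Q_jv=\sum_{\lambda\in\Lambda_j}v_\lambda\phi_\lambda$ and $Q_{\ge j}=\sum_{j'\ge j}Q_{j'}$. We measure $a$ derivatives by the Besov norm

$$
\|v\|_{(a)}=\sum_j2^{j(a+d/2)}\max_{\lambda\in\Lambda_j}|v_\lambda|.
$$

By (2), it dominates the supremum norm, and the $C^a$ norm for integer $a$. Let $\mathbb B=\{v\in H:\|v\|_{(a)}<\infty\}$. Given constants $R_0>0$ and $0<B'<1$, our functionals are defined on the open convex set of densities

$$
\mathcal U=\{g\in\mathbf 1+\mathbb B:\ \|g-\mathbf 1\|_{(a)}<R_0,\ \min_{i,x}g_i(x)>B'/2\}.
$$

**Definition 1.** Let $K=\lceil\alpha\rceil$. The class $\mathcal T(a,\alpha,M)$ consists of the $K$ times Fréchet differentiable $T:\mathcal U\to[-M,M]$ such that, for all $g,g'\in\mathcal U$ and $v_1,v_2,\ldots\in\mathbb B$,

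$$
|T^{(k)}_g[v_1,\dots,v_k]|\le M\|v_1\|_2\prod_{b=2}^k\|v_b\|_{(a)}\qquad(1\le k\le K), \tag{3}
$$

$$
|(T^{(K)}_g-T^{(K)}_{g'})[v_1,\dots,v_K]|\le M\|g-g'\|_{(a)}^{\alpha-K+1}\|v_1\|_2\prod_{b=2}^K\|v_b\|_{(a)}. \tag{4}
$$

By (3), $T'_g[v]=\langle\psi(g),v\rangle$ for some $\psi(g)\in H$. Up to centring, $\psi_i(g)$ is the **influence function** for sample $i$. Conditions (3) and (4) say that $g\mapsto\psi(g)$ is Hölder of order $\alpha$ from $\|\cdot\|_{(a)}$ to $L_2$. Derivatives are symmetric, so any one argument in (3) may carry the $L_2$ norm.

## 3 Estimating Functionals

Split each sample into $K+3$ folds whose sizes differ by at most one, labelled $-2,-1,0,1,\dots,K$. For $w\in H$, let $\mathbb P^{(b)}w$ be the sum over $i$ of the average of $w_i$ on fold $b$ of sample $i$. Define

$$
Y^{(b)}_j=\sum_{\lambda\in\Lambda_j}(\mathbb P^{(b)}\phi_\lambda)\phi_\lambda,\qquad \sigma_j=2^{jd/2}n^{-1/2}.
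$$

Then $Y_j^{(b)}$ is unbiased for $Q_jf$, with $L_2$ error of order at most $\sigma_j$.

The estimator uses weights $z_j\in[0,1]$, chosen below, which act as signal-to-noise ratios of the levels. The pilot is

$$
\hat f=\mathbf 1+\sum_{j:z_j=1}Y^{(0)}_j,
$$

replaced by $\mathbf 1$ if it falls outside $\mathcal U$. Put $u=f-\hat f$, $u_j=Q_ju$ and $\hat u^{(b)}_j=Y^{(b)}_j-Q_j\hat f$.

For $k\ge2$ and a tuple of levels $\mathbf j=(j_2,\dots,j_k)$, let $m$ be its largest entry and $\mu$ the number of entries equal to $m$. Set $W_{\mathbf j}=k\{(\mu+1)^{-1}Q_m+Q_{\ge m+1}\}$. Then

$$
T^{(k)}_{\hat f}[u,\dots,u]=\sum_{\mathbf j}\theta_{\mathbf j},\qquad \theta_{\mathbf j}=T^{(k)}_{\hat f}[W_{\mathbf j}u,u_{j_2},\dots,u_{j_k}]. \tag{5}
$$

To see this, expand all $k$ arguments into levels; the series converges absolutely by (3). Share each term equally among the arguments at its highest level, and move that argument to the first position by symmetry.

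We **keep** the tuple $\mathbf j$ if

$$
2^{md/2}\,z_m\prod_{b=2}^kz_{j_b}\ge1, \tag{6}
$$

and **drop** it otherwise. By (3), there is $\chi_{\mathbf j}\in H$ with

$$
\langle\chi_{\mathbf j},w\rangle=T^{(k)}_{\hat f}[W_{\mathbf j}w,\hat u^{(2)}_{j_2},\dots,\hat u^{(k)}_{j_k}]\qquad(w\in\mathbb B).
$$

Let $\hat\theta_{\mathbf j}=\mathbb P^{(1)}\chi_{\mathbf j}-\langle\hat f,\chi_{\mathbf j}\rangle$. The preliminary estimator is

$$
\hat T^{(1)}=T(\hat f)+\mathbb P^{(1)}\psi(\hat f)-\langle\hat f,\psi(\hat f)\rangle+\Big[\sum_{k=2}^K\frac1{k!}\sum_{\mathbf j\text{ kept}}\hat\theta_{\mathbf j}\Big]_{-1}^{1}, \tag{7}
$$

where the brackets denote truncation to $[-1,1]$. Without the last term, this is a data-split estimator of the kind studied in [1]. The final estimator averages (7) over the $K+3$ cyclic relabellings of the folds.

**Known smoothness.** Define real numbers $J_k$ by $2^{J_k(2s+d-d/k)}=n$. The estimator $\hat T_s$ uses

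$$
z_j=\min\{1,2^{-js}/\sigma_j\}\,1\{j\le J_2\}. \tag{8}
$$

**Unknown smoothness.** Define $J_{\min}$ and $J_{\max}$ by $2^{J_{\min}(2\bar s+d)}=n$ and $2^{J_{\max}d}=n^2/\ell^3$. Put

$$
\hat E_j=\langle Y^{(-1)}_j,Y^{(-2)}_j\rangle,\qquad \tau_j^2=2^{jd/2}\sqrt\ell/n.
$$

The estimator $\hat T_{\rm ad}$ uses $z_j=1$ for $j\le J_{\min}$ and $z_j=0$ for $j>J_{\max}$. In between it uses

$$
z_j=\begin{cases}\min\{1,\hat E_j^{1/2}/\sigma_j\}&\text{if }\hat E_j\ge2\kappa\tau_j^2,\\0&\text{otherwise,}\end{cases} \tag{9}
$$

where $\kappa$ is the constant of Lemma 6. Both estimators keep $O(\ell^{K-1})$ tuples.

**Examples.** The entropies, divergences and mutual informations in Table 1 of [1], including the conditional ones, belong to $\mathcal T(0,3,M)$ for some $M$. For $f$-divergences this requires a $C^4$ generator. Weighted Fisher divergences have $a=2$ and arbitrary $\alpha$. Appendix E verifies these claims.

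## 4 Analysis

**Definition 2.** Fix $L>0$ and $B>1$, and let $r_0=\lceil s\rceil-1$. The class $\mathcal F_s$ consists of the tuples of densities with values in $[B',B]$ whose derivatives of orders $1,\dots,r_0$ are bounded by $L$, and whose derivatives of order $r_0$ are $(s-r_0)$-Hölder with constant $L$.

For $f\in\mathcal F_s$ and $\lambda\in\Lambda_j$, we have $|f_\lambda|\le C2^{-j(s+d/2)}$ [18, §4.3]. Hence

$$
x_j:=\|Q_jf\|_2\le C2^{-js},\qquad \|Q_jf\|_{(a)}\le C2^{-jt}. \tag{10}
$$

Throughout, $0\le a<s\le\bar s$ and $R_0>\sup_{f\in\mathcal F_s}\|f-\mathbf 1\|_{(a)}$, so that $T$ is defined near $\mathcal F_s$. All statements are for sufficiently large $n$. The positive constants $C,c,\epsilon$ may change from line to line, and do not depend on the sample sizes, on $f\in\mathcal F_s$ or on $T\in\mathcal T(a,\alpha,M)$. Let

$$
\mathbb L=\sum_{i=1}^q\frac1{n_i}\sum_{r=1}^{n_i}\big\{\psi_i(f)(X_{i,r})-\mathbb E\,\psi_i(f)(X_{i,1})\big\}.
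$$

**Theorem 1 (Convergence and asymptotic normality).** For all $T\in\mathcal T(a,\alpha,M)$ and $f\in\mathcal F_s$,

$$
\mathbb E(\hat T_s-T(f))^2\le Cn^{-2\rho}.
$$

If $t>t_c$, then also $\mathbb E(\hat T_s-T(f)-\mathbb L)^2\le Cn^{-1-\epsilon}$. In that case, if $N=\sum_in_i$ and $n_i/N\to\zeta_i>0$,

$$
\sqrt N(\hat T_s-T(f))\rightsquigarrow\mathcal N\Big(0,\sum_i\zeta_i^{-1}\operatorname{Var}_{f_i}\psi_i(f)\Big).
$$

To read the rate, note that $\rho_*\ge1/2$ exactly when $\alpha t\ge d/2$. For $k\ge2$, we have $\rho_k\ge1/2$ exactly when $t\ge d/(2k)$. Thus $\rho=1/2$ exactly when $t\ge t_c$. Direct calculation also gives

$$
\rho_k\le\rho_{k+1}\iff t\ge t_k:=\frac{sd}{k\{2s(k+1)+d(k-1)\}}.
$$

The $t_k$ decrease from $t_1=d/4$ to zero, and $t_2<s$. If $t_k<t<t_{k-1}$ and $\alpha$ is large, then $\rho=\rho_k$. So as $a$ increases to $s$, the cubic, quartic and all higher terms determine the rate in turn. These phases cannot occur when $a=0$, where

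$$
\rho=\min\Big\{\frac12,\ \frac{4s}{4s+d},\ \frac{(1+\alpha)s}{2s+d}\Big\}. \tag{11}
$$

The next theorem removes the need to know $s$ and $L$.

**Theorem 2 (Adaptation).** For every $s\in(a,\bar s]$ with $t\ne t_c$, all $T\in\mathcal T(a,\alpha,M)$ and all $f\in\mathcal F_s$,

$$
\mathbb E(\hat T_{\rm ad}-T(f))^2\le C\Big\{n^{-2\rho}+\Big(\frac{\sqrt{\log n}}n\Big)^{2\rho_2}\Big\}.
$$

If $t>t_c$, all conclusions of Theorem 1 hold for $\hat T_{\rm ad}$. If $t=t_c$, the risk is at most $Cn^{-1}\log^5n$.

The second term matters only when $\rho=\rho_2$. The reason is that the order-$k$ term is decided near level $J_k$. For $k\ge3$, a signal of size $2^{-J_ks}$ is far above the detection threshold $\tau_{J_k}$, so the data reveal whether that level is needed.

Both theorems are sharp.

**Theorem 3 (Lower bound).** For every $M>0$ there is a functional $T\in\mathcal T(a,\alpha,M)$, not depending on $n$, such that

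$$
\inf_{\hat T}\sup_{f\in\mathcal F_s}\mathbb E(\hat T-T(f))^2\ge cn^{-2\rho}.
$$

For $(a,\alpha)=(0,1)$, it can be chosen to satisfy $\|\psi(g)-\psi(g')\|_2\le C\|g-g'\|_2$.

Thus the Lipschitz hypothesis of [1] cannot by itself yield a faster rate than theirs. The functional used to show this is not of integral form.

**Theorem 4 (Cost of adaptation).** For every $M>0$ there is a quadratic $T\in\mathcal T(a,\alpha,M)$, not depending on $s$ or $n$, with the following property. If $\mathbb E_{\mathbf 1}(\hat T-T(\mathbf 1))^2=O(n^{-2\rho'})$ for some $\rho'>\rho_2$, then

$$
\sup_{f\in\mathcal F_s}\mathbb E(\hat T-T(f))^2\ge c\,(\sqrt{\log n}/n)^{2\rho_2},
$$

where $c$ may depend on $\rho'$.

For fixed $a$, the exponents $\rho_*,\rho_2,\rho_3,\dots$ increase strictly with $s$. Hence, when $\rho=\rho_2<1/2$, Theorem 4 applies to any estimator that attains the rate of Theorem 1, up to logarithms, at some larger smoothness.

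## 5 Comparison with Other Approaches

The rate-optimal methods of [2–5, 7, 8] use the integral form of the functional, as does the adaptive method of [10], which is developed for one univariate density. We recover the familiar exponent $4s/(4s+d)$ as one case of (11). To our knowledge, neither the full rate (1) nor the fact that only its quadratic phase pays for adaptation has appeared before.

The closest general theory is that of [11, 12]. It gives thresholds for efficient estimation in white noise, assuming $L_2$-smoothness and Hilbert–Schmidt bounds on derivatives. For $a=0$ and $\alpha\le2$, our threshold agrees with theirs. We assume no Hilbert–Schmidt bounds, and we obtain the rates below the threshold.

Koltchinskii and Zhilova [13] and Koltchinskii and Li [14] allow general Banach norms, and their bounds contain the analogue of $n^{-\rho_*}$. Those bounds are useful when the effective dimension is below $n$. For $s<d/4$, our estimator uses levels of dimension $n^{2d/(4s+d)}\gg n$. The exponents $\rho_k$ arise from balancing the variance of fine levels against the bias of omitting them.

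Berrett and Samworth [16] and Han et al. [17] allow densities that approach zero. Our results do not cover that setting.

## 6 Conclusion

The pair $(a,\alpha)$ determines the minimax rate, the parametric threshold and the cost of adaptation for the class $\mathcal T(a,\alpha,M)$. The lower bounds concern the hardest functional in the class, and a particular functional may be easier. We have not determined the best adaptive logarithm at $t=t_c$, nor studied finite-sample performance.

# Appendix

## A Auxiliary Results

Write $\mathbb G^{(b)}w=\mathbb P^{(b)}w-\langle f,w\rangle$ and $Z^{(b)}_j=Y^{(b)}_j-Q_jf$, so that $\langle Z_j^{(b)},w\rangle=\mathbb G^{(b)}Q_jw$. Since $f_i\le B$,

$$
\mathbb E(\mathbb G^{(b)}w)^2\le C\|w\|_2^2/n. \tag{12}
$$

By Bernstein's inequality, with probability at least $1-2e^{-x}$,

$$
|\mathbb G^{(b)}w|\le C\big(\|w\|_2\sqrt{x/n}+\|w\|_\infty x/n\big). \tag{13}
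$$

**Lemma 5.** Let $\Gamma$ be a multilinear map from $Q_{j_1}H\times\dots\times Q_{j_r}H$ to a Hilbert space, with $\|\Gamma(w_1,\dots,w_r)\|\le\prod_b\|w_b\|_{(a)}$. Fix $v_b\in Q_{j_b}H$, and let $Z_1,\dots,Z_r$ be noise terms at levels $j_1,\dots,j_r$ from distinct folds. Then

$$
\mathbb E\|\Gamma(v_1+Z_1,\dots,v_r+Z_r)\|^2\le C\prod_b\big(\|v_b\|_{(a)}+2^{aj_b}\sigma_{j_b}\big)^2.
$$

*Proof.* Let $r=1$ and $j=j_1$. By (12), the covariance of $Z_1$ is at most $C/n$ times the identity. With independent random signs $\varepsilon_\lambda$,

$$
\mathbb E\|\Gamma Z_1\|^2\le\frac Cn\sum_{\lambda\in\Lambda_j}\|\Gamma\phi_\lambda\|^2=\frac Cn\,\mathbb E\Big\|\Gamma\sum_{\lambda\in\Lambda_j}\varepsilon_\lambda\phi_\lambda\Big\|^2\le\frac Cn2^{j(2a+d)}.
$$

This proves the case $r=1$. For general $r$, apply that case to $w\mapsto\Gamma(w,v_2+Z_2,\dots,v_r+Z_r)$, viewed as a map into the Hilbert space of square-integrable random vectors. Its norm is bounded by induction. ∎

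**Lemma 6.** There is $\kappa\ge1$, depending only on $B,q,K$ and the basis, such that with probability at least $1-Cn^{-3}$,

$$
|\hat E_j-x_j^2|\le x_j^2/2+\kappa\tau_j^2\qquad\text{for all }J_{\min}<j\le J_{\max}.
$$

*Proof.* With $Z=Z_j^{(-1)}$,

$$
\hat E_j-x_j^2=\mathbb G^{(-1)}Q_jf+\mathbb G^{(-2)}Q_jf+\mathbb G^{(-2)}Z.
$$

We take $x=6\ell$ in each tail bound and use a union bound over $O(n^2)$ events. By (13), the first two terms total at most $x_j^2/2+C\ell/n$ in absolute value. Moreover, $\ell/n=o(\tau_j^2)$ uniformly for $j>J_{\min}$.

Applying (13) to each coefficient of $Z$ and using (2) and $j\le J_{\max}$ gives

$$
\|Z\|_\infty\le C(\sigma_j\sqrt\ell+\sigma_j^2\ell)\le C\sigma_j\sqrt{n/\ell}.
$$

For $\|Z\|_2$ we use Talagrand's inequality [18, §3.3]. It states that the supremum $V$ of centred averages of $n'$ observations, over a separable class of functions bounded by $U$ with variances at most $B$, satisfies

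$$
V\le2\mathbb EV+C(\sqrt{Bx/n'}+Ux/n')
$$

with probability at least $1-e^{-x}$. Apply it in each sample to the $L_2$ unit ball of level $j$. Here $U\le C2^{jd/2}$ and $\mathbb EV\le C\sigma_j$, so $\|Z\|_2\le C\sigma_j$.

Finally, (13) conditionally on $Z$ gives $|\mathbb G^{(-2)}Z|\le C\sigma_j\sqrt{\ell/n}=C\tau_j^2$. This last constant depends only on $B,q,K$ and the basis. ∎

## B Analysis of the Estimator with Fixed Weights

Suppose the weights are deterministic, finitely many are nonzero, and for some constant $C_0\ge1$:

- **(Z1)** $z_j\le C_02^{-js}/\sigma_j$ for all $j$.
- **(Z2)** $z_j=1$ for $j\le\ell/C_0$.
- **(Z3)** If $0<z_j<1$, then $z_j\ge2^{-jd/4}$ and $x_j\le C_0\sigma_jz_j$.

Let $J$ be the largest integer with $\sigma_J\le C_02^{-Js}$, and put $h=2^{-J}\asymp n^{-1/(2s+d)}$. Call $j$ a *pilot level* if $z_j=1$. By (Z1), pilot levels are at most $J$. Set $\ell_j=\ell$ for $j\le J$ and $\ell_j=1$ for $j>J$, and define

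$$
\beta=\sum_{j:z_j=0}\ell_jx_j2^{-jt},\qquad \gamma=\sum_{j:z_j<1}x_j2^{-j\alpha t}.
$$

**Proposition 7.** Uniformly over weights satisfying (Z1)–(Z3), the root mean square of $\hat T^{(1)}-T(f)-\mathbb G^{(1)}\psi(f)$ is at most

$$
C\Big(n^{-1/2-\epsilon}+n^{-\rho_*}+\sum_{k=2}^Kn^{-\rho_k}+\beta+\gamma\Big).
$$

*Proof.* **Step 1: the pilot.** For $\lambda$ at a level $j\le J$, we have $\|\phi_\lambda\|_\infty\le C\sqrt n\,h^s$. Hence (13) gives

$$
\Pr(\sqrt n|\mathbb G^{(0)}\phi_\lambda|>y)\le Ce^{-cy}. \tag{14}
$$

Let $\mathcal E$ be the event that $\sqrt n|\mathbb G^{(0)}\phi_\lambda|\le\ell$ for all these $\lambda$. Taking $x=4\ell$ in (13) shows that $\Pr(\mathcal E^c)\le Cn^{-3}$.

Given fold 0, the quantity in the proposition always has second moment at most $C$. This follows from $|T|\le M$, $\|\psi\|_2\le M$ and the truncation in (7). So $\mathcal E^c$ contributes $O(n^{-3/2})$, and we work on $\mathcal E$ from now on.

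By (10) and (Z2), the pilot is within $C\ell h^t+C2^{-t\ell/C_0}\le Cn^{-\epsilon}$ of $f$ in $\|\cdot\|_{(a)}$. It therefore lies in $\mathcal U$. So does $\hat f+v$ whenever $|v_\lambda|\le|u_\lambda|$ for all $\lambda$. The definition of $\mathcal E$, together with (10) and (Z3), also gives

$$
\|Q_{\ge j}u\|_{(a)}\le C\ell_j2^{-jt},\qquad \|Q_{\ge j}u\|_2\le C\ell_j2^{-js},\qquad \|u_j\|_2\le C\ell_j\sigma_jz_j\ \text{ if }z_j>0. \tag{15}
$$

Define

$$
R(v)=T(\hat f+v)-\sum_{k=0}^K\frac1{k!}T^{(k)}_{\hat f}[v,\dots,v],\qquad \Theta=\sum_{k=2}^K\frac1{k!}T^{(k)}_{\hat f}[u,\dots,u].
$$

Let $\hat\Theta$ be the sum inside the brackets in (7). Then

$$
\hat T^{(1)}-T(f)-\mathbb G^{(1)}\psi(f)=\mathbb G^{(1)}\{\psi(\hat f)-\psi(f)\}-R(u)+[\hat\Theta]_{-1}^1-\Theta.
$$

Since $\|\psi(\hat f)-\psi(f)\|_2\le M\|u\|_{(a)}^{\min\{\alpha,1\}}$, the first term contributes $Cn^{-1/2-\epsilon}$ by (12). Since $|\Theta|\le1$, truncation can only reduce $|\hat\Theta-\Theta|$. Given fold 0, each $\hat\theta_{\mathbf j}$ is unbiased for $\theta_{\mathbf j}$.

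By (5) and Minkowski's inequality, it remains to bound $R(u)$, the sum of the conditional standard deviations of the kept $\hat\theta_{\mathbf j}$, and the sum of the dropped $|\theta_{\mathbf j}|$.

**Step 2: the remainder.** Taylor's theorem for $y\mapsto T'_{\hat f+yv}[w]$ and (4) give

$$
|R'(v)[w]|\le M\|w\|_2\|v\|_{(a)}^\alpha. \tag{16}
$$

Integrating (16) along the segment from $0$ to $u$ would lose a logarithm. We use a path on which the large coefficients arrive last.

For $r\ge0$, define $v^{(r)}$ as follows. At pilot levels, truncate $u_\lambda$ to $[-2^{rt}n^{-1/2},2^{rt}n^{-1/2}]$. At any other level $j$, take $u_j$ if $j>J-r$ and zero otherwise. Then $v^{(r)}=u$ for large $r$, and

$$
\|v^{(r)}\|_{(a)}\le C2^{rt}h^t,\qquad \|v^{(0)}\|_2\le Ch^s.
$$

For $r\ge1$, the increment $v^{(r)}-v^{(r-1)}$ consists of a part $p_r$ at the pilot levels, plus $Q_{J-r+1}f$ if $J-r+1$ is a level with weight below one. By (14),

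$$
\mathbb E\big[\|p_r\|_2^21_{\mathcal E}\big]\le Ch^{2s}4^{rt}\exp(-c2^{(r-1)t}).
$$

Integrating (16) along the polygonal path $0,v^{(0)},v^{(1)},\dots$ yields

$$
\big(\mathbb E[R(u)^21_{\mathcal E}]\big)^{1/2}\le Ch^{s+\alpha t}\Big(1+\sum_{r\ge1}2^{rt(1+\alpha)}e^{-c2^{(r-1)t}}\Big)+C\gamma\le C(n^{-\rho_*}+\gamma).
$$

**Step 3: the variance of one term.** Condition on fold 0 and put $\nu_j=2^{aj}\sigma_j+\|Q_{\ge j}u\|_{(a)}$. By telescoping,

$$
\hat\theta_{\mathbf j}-\theta_{\mathbf j}=\mathbb G^{(1)}\chi_{\mathbf j}+\sum_{b=2}^kT^{(k)}_{\hat f}\big[W_{\mathbf j}u,u_{j_2},\dots,u_{j_{b-1}},Z^{(b)}_{j_b},\hat u^{(b+1)}_{j_{b+1}},\dots,\hat u^{(k)}_{j_k}\big].
$$

By (3), $\chi_{\mathbf j}$ is an $H$-valued multilinear function of the $\hat u^{(b)}_{j_b}$ with norm at most $kM$. So (12) and Lemma 5 bound the second moment of the first term by $Cn^{-1}\prod_b\nu_{j_b}^2$.

In the $b$th summand, place the $L_2$ norm on $Z^{(b)}_{j_b}$. The same argument bounds its second moment by $Cn^{-1}\|W_{\mathbf j}u\|_{(a)}^2\prod_{b'\ne b}\nu_{j_{b'}}^2$. Since $m\ge j_b$, we have $\|W_{\mathbf j}u\|_{(a)}\le k\nu_{j_b}$. Therefore

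$$
\operatorname{sd}(\hat\theta_{\mathbf j})\le Cn^{-1/2}\prod_{b=2}^k\nu_{j_b}. \tag{17}
$$

**Step 4: the kept terms.** For a tuple of order $k$, write

$$
S=\sum_{b=2}^kj_b,\qquad \Delta=\sum_{b=2}^k(m-j_b)=(k-1)m-S,\qquad S_k=(k-1)J_k.
$$

At most $(\Delta+1)^{k-1}$ tuples share a given pair $(S,\Delta)$.

First consider kept tuples with all entries above $J$. For these, $\nu_{j_b}\le C2^{aj_b}\sigma_{j_b}$, so the right side of (17) is at most $Cn^{-k/2}2^{(a+d/2)S}$. By (6) and (Z1), $2^{sm+(s+d/2)S}\le Cn^{k/2}$. Substituting $m=(S+\Delta)/(k-1)$ gives $S\le S_k-c\Delta+C$. The sum of the bounds (17) over these tuples is thus at most

$$
Cn^{-k/2}2^{(a+d/2)S_k}\sum_{\Delta\ge0}(\Delta+1)^{k-1}2^{-c\Delta}\le C2^{-J_k(s+(k-1)t)}=Cn^{-\rho_k}.
$$

For a general kept tuple, delete its entries that are at most $J$. Summing over the values of each deleted entry gives a factor $\sum_{j\le J}\nu_j\le Cn^{-\epsilon}$. The tuples with no entry left contribute $Cn^{-1/2-\epsilon}$. Any other shortened tuple has the same maximum and still satisfies (6), because $z_j\le1$. The preceding bound applies to it at its lower order. In total, the kept terms contribute at most $C(n^{-1/2-\epsilon}+\sum_{k=2}^Kn^{-\rho_k})$.

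**Step 5: the dropped terms.** Suppose first that some entry $j$ of the tuple has $z_j=0$. Place the $L_2$ norm on $u_j=Q_jf$ and use $\|W_{\mathbf j}u\|_{(a)}\le C\ell_j2^{-jt}$. Summing over the other entries gives a factor $\|u\|_{(a)}^{k-2}\le1$. These tuples contribute at most $C\beta$.

Now suppose that all weights in a dropped tuple are positive. By (Z3), this forces $k\ge3$. Let $\ell_{\mathbf j}=\ell^k$ if some entry is at most $J$, and $\ell_{\mathbf j}=1$ otherwise. Placing the $L_2$ norm on each argument in turn and using (15), we get

$$
|\theta_{\mathbf j}|\le C\ell_{\mathbf j}2^{-sm-tS},\qquad |\theta_{\mathbf j}|\le C\ell_{\mathbf j}\,\sigma_{j_b}z_{j_b}2^{tj_b}\,2^{-t(S+m)}\quad(2\le b\le k).
$$

Multiply the $k-1$ bounds of the second kind, together with an extra copy of one that has $j_b=m$. Since (6) fails,

$$
|\theta_{\mathbf j}|^k\le C\ell_{\mathbf j}^k\,n^{-k/2}2^{dS/2}2^{-(k-1)t(S+m)}.
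$$

As $(k-1)(S+m)=kS+\Delta$, we conclude that

$$
|\theta_{\mathbf j}|\le C\ell_{\mathbf j}2^{-c\Delta}\min\big\{n^{-1/2}2^{(d/(2k)-t)S},\ 2^{-(t+s/(k-1))S}\big\}. \tag{18}
$$

Both expressions in the minimum equal $n^{-\rho_k}$ at $S=S_k$. There are three cases.

- If $t<d/(2k)$, then (18) is at most $C\ell_{\mathbf j}n^{-\rho_k}2^{-c(\Delta+|S-S_k|)}$. When some entry is at most $J$, we have $\Delta\ge m-J\ge S/(k-1)-J$, and so $\Delta+|S-S_k|\ge J_k-J\ge c\ell$. Halving the constant in the exponent therefore absorbs $\ell_{\mathbf j}$. The sum is at most $Cn^{-\rho_k}$.
- If $t>d/(2k)$, note that a dropped tuple has some weight below one, so $S>\ell/C_0$ by (Z2). The first expression in (18) gives a sum of at most $Cn^{-1/2-\epsilon}$.
- If $t=d/(2k)$, the sum is at most $C\ell^{k+1}n^{-1/2}$. Since $k\ge3$, we have $t<d/4$ and $\rho_2<1/2$, so this is at most $Cn^{-\rho_2}$.

Combining Steps 1–5 proves the proposition. ∎

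## C Proofs of Theorems 1 and 2

The average of $\mathbb G^{(b)}\psi(f)$ over all folds gives each centred observation of sample $i$ the weight $n_i^{-1}+O(n_i^{-2})$. It therefore differs from $\mathbb L$ by $O(n^{-3/2})$ in root mean square. Also $\mathbb E\mathbb L^2\le C/n$. By Proposition 7, it suffices to check (Z1)–(Z3) and to bound $\beta$ and $\gamma$.

*Proof of Theorem 1.* The weights (8) satisfy (Z1) and (Z2). The inequality $2^{-js}/\sigma_j\ge2^{-jd/4}$ is equivalent to $j\le J_2$, so (10) gives (Z3). Since $J_2>J$, (10) also gives

$$
\beta\le C2^{-J_2(s+t)}=Cn^{-\rho_2},\qquad \gamma\le Cn^{-\rho_*}.
$$

This proves the risk bound. If $t>t_c$, then $\rho_*$ and all $\rho_k$ with $k\ge2$ exceed $1/2$, which proves the expansion. The normal limit follows from the central limit theorem for $\mathbb L$. ∎

*Proof of Theorem 2.* Condition on folds $-2$ and $-1$. Outside the event of Lemma 6, the conditional second moment of the error is bounded, as in Step 1. That case contributes $O(n^{-3/2})$.

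On the event, consider $J_{\min}<j\le J_{\max}$. If $\hat E_j\ge2\kappa\tau_j^2$, then $x_j^2/3\le\hat E_j\le3x_j^2$ and $z_j\ge\min\{1,\tau_j/\sigma_j\}\ge2^{-jd/4}$. Otherwise $z_j=0$ and $x_j^2\le6\kappa\tau_j^2$. Together with (10) and $s\le\bar s$, this gives (Z1)–(Z3) with a fixed $C_0$.

For $j>J_{\max}$, (10) gives $x_j\le C\tau_j$. For all $j>J_{\min}$, we have $\tau_j\le\sigma_j$. Hence

$$
\beta\le C\sum_{j>J_{\min}}\ell_j\min\{\tau_j,2^{-js}\}2^{-jt},\qquad \gamma\le C\sum_{j>J_{\min}}\min\{\sigma_j,2^{-js}\}2^{-j\alpha t}.
$$

If $t<d/4$, the terms of the first sum, without $\ell_j$, decay geometrically on both sides of the level at which $2^{j(2s+d/2)}=n/\sqrt\ell$. That level exceeds $J$ by at least $c\ell$, so the factors $\ell_j$ do not affect the order. If $t>d/4$, the terms decay geometrically from $J_{\min}$. If $t=d/4$, they are constant over $O(\ell)$ levels and then decay. The second sum is handled in the same way. We obtain

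$$
\beta\le C\begin{cases}(\sqrt\ell/n)^{\rho_2}&t<d/4,\\ \ell^{9/4}n^{-1/2}&t=d/4,\\ n^{-1/2-\epsilon}&t>d/4,\end{cases}
\qquad
\gamma\le C\begin{cases}n^{-\rho_*}&\alpha t<d/2,\\ \ell n^{-1/2}&\alpha t=d/2,\\ n^{-1/2-\epsilon}&\alpha t>d/2.\end{cases}
$$

If $t<t_c$, then $\rho<1/2$, and the middle cases are $O(n^{-\rho})$. If $t>t_c$, only the last cases occur. If $t=t_c$, only the middle and last cases occur. This proves all three claims. ∎

## D Proofs of the Lower Bounds

For large $j$, choose a set $\Lambda_j^\circ\subset\Lambda_j$ of $D_j\asymp2^{jd}$ interior wavelets of the first component, supported in disjoint cubes of volume $\asymp2^{-jd}$. Put

$$
\eta_j=c_12^{-j(s+d/2)},\qquad v_\xi=\eta_j\sum_{\lambda\in\Lambda_j^\circ}\xi_\lambda\phi_\lambda\qquad(\xi\in[-1,1]^{D_j}).
$$

For small $c_1$, (2) gives $\mathbf 1+v_\xi\in\mathcal F_s$ and $\|v_\xi\|_\infty\le1/2$. Only the first sample carries information about $\xi$. It suffices to verify Definition 1 with some constant, since the functional can then be rescaled.

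### D.1 The exponents $\rho_k$

For $k=1$, take $T(g)=g_\lambda$ for a fixed $\lambda\in\Lambda_j^\circ$. The laws of the data under $\mathbf 1+n^{-1/2}\phi_\lambda$ and $\mathbf 1$ have Kullback–Leibler divergence at most one. The two-point bound [19, Theorem 2.2] gives risk at least $c/n$.

For $k\ge2$, take

$$
T_k(g)=\sum_jA_j\sum_{\lambda\in\Lambda_j}g_\lambda^k,\qquad A_j=2^{j\{(k-1)(a+d/2)-d/2\}}.
$$

For even $k$, this is the $k$th power of a Besov norm of $g-\mathbf 1$. By Cauchy–Schwarz within each level, the associated symmetric $k$-linear form is bounded by $C\|v_1\|_2\prod_{b\ge2}\|v_b\|_{(a)}$. As $\mathcal U$ is bounded, (3) holds at every order, and (4) follows.

Let $j=\lceil J_k\rceil$, $\eta=\eta_j$ and $D=D_j$, so that $n\eta^2\le c_1^22^{-jd/k}$. Let $\pi_0$ be uniform on $[-1,1]$. Let $\pi_1$ have density $(1+P_k)/2$, where $P_k$ is the Legendre polynomial. These laws have the same moments below order $k$ and different $k$th moments. Draw the $\xi_\lambda$ independently from $\pi_0$ or from $\pi_1$. The two prior means of $T_k(\mathbf 1+v_\xi)$ differ by

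$$
\delta\asymp A_j\eta^kD\asymp n^{-\rho_k},
$$

and both prior standard deviations are $O(\delta D^{-1/2})=o(\delta)$.

To compare the mixtures, first give the sample a Poisson size with mean $2n$. The cubes are then independent. Fix a cube $I$ with wavelet $\phi$, and let $N_I$ be its number of points. For a coefficient $\xi$, the likelihood ratio against the uniform process is

$$
\mathcal L_\xi=\prod_{X\in I}(1+\eta\xi\phi(X)).
$$

Write $\bar{\mathcal L}_i=\int\mathcal L_\xi\,d\pi_i(\xi)$ and $y=\exp(\eta^2\|\phi\|_\infty^2)$. The law $\pi_0$ has mean zero, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Jensen's inequality thus gives $\bar{\mathcal L}_0\ge y^{-N_I}$. The Poisson product formula gives

$$
\mathbb E_{\mathbf 1}[y^{N_I}\mathcal L_\xi\mathcal L_{\xi'}]=\exp\{2n|I|(y-1)+2ny\eta^2\xi\xi'\}.
$$

Since $n|I|(y-1)\le Cn\eta^2\le C$, expanding in powers of $\xi\xi'$ yields

$$
\mathbb E_{\mathbf 1}\frac{(\bar{\mathcal L}_1-\bar{\mathcal L}_0)^2}{\bar{\mathcal L}_0}\le C\sum_{r\ge k}\frac{(2ny\eta^2)^r}{r!}\Big(\int\xi^r\,d(\pi_1-\pi_0)\Big)^2\le C(n\eta^2)^k.
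$$

The $\chi^2$ divergence between the full mixtures is therefore at most $\exp\{CD(n\eta^2)^k\}-1\le\exp(Cc_1^{2k})-1$. For small $c_1$, their total variation distance is at most $1/8$.

The total count has the same law under both mixtures and is at least $n$ with probability at least $1/2$. Total variation is nondecreasing in the sample size. So the mixtures for exactly $n$ observations are within $1/4$ in total variation.

Suppose an estimator has maximal risk $\vartheta\delta^2$. Thresholding it midway between the prior means gives a test whose two error probabilities sum to at most $32\vartheta+o(1)$, by Chebyshev's inequality. This sum is at least $3/4$. Hence the minimax risk for $T_k$ is at least $cn^{-2\rho_k}$.

### D.2 The exponent $\rho_*$

By the Varshamov–Gilbert lemma [19, Lemma 2.9], for each large $j$ there is a set $\Omega_j\subset\{-1,1\}^{D_j}$ of size at least $2^{D_j/8}$ with pairwise Hamming distances at least $D_j/8$. The functions $v_\omega$, $\omega\in\Omega_j$, have $L_2$ norm $r_j=\eta_j\sqrt{D_j}\asymp2^{-js}$ and are at least $r_j/\sqrt2$ apart.

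Take a smooth $\varphi$ with $\varphi(0)=1$ that vanishes on $[1/9,\infty)$. With signs $\varepsilon_\omega$ to be chosen, and summing over large $j$, define

$$
T_*(g)=\sum_j2^{-j(s+\alpha t)}G_j(g),\qquad G_j(g)=\sum_{\omega\in\Omega_j}\varepsilon_\omega\,\varphi\big(\|Q_jg-v_\omega\|_2^2/r_j^2\big).
$$

The bumps in $G_j$ have disjoint supports and vanish when $Q_jg=0$. Hence $T_*(\mathbf 1+v_\omega)=2^{-j(s+\alpha t)}\varepsilon_\omega$ for $\omega\in\Omega_j$, and at every point

$$
|G_j^{(k)}[w_1,\dots,w_k]|\le C2^{jks}\prod_b\|Q_jw_b\|_2\qquad(k\le K+1). \tag{19}
$$

Since $\|Q_jw\|_2\le C2^{-ja}\|Q_jw\|_{(a)}$, the $k$th derivative of the $j$th term of $T_*$ is at most

$$
C2^{-jt(\alpha-k+1)}\|w_1\|_2\prod_{b\ge2}\|Q_jw_b\|_{(a)}.
$$

This is summable for $k\le K$, which gives differentiability and (3). For (4), put $\vartheta=\alpha-K+1\in(0,1]$ and $w=g-g'$. By the bounds at orders $K$ and $K+1$, it suffices that

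$$
\sum_j2^{-jt\vartheta}\min\{1,2^{jt}\|Q_jw\|_{(a)}\}\le C\|w\|_{(a)}^\vartheta.
$$

For $\vartheta=1$, this follows from the definition of the norm. For $\vartheta<1$, split the sum where $2^{jt}\|w\|_{(a)}=1$ and add two geometric series. So $T_*$ satisfies Definition 1 for every choice of signs.

We now choose the signs at level $j$. Draw $\omega$ uniformly from $\Omega_j$ and take $N_j=\lfloor2^{j(2s+d)}\rfloor$ observations from the first component of $\mathbf 1+v_\omega$. Their Kullback–Leibler divergence from the uniform law is at most $N_jr_j^2\le c_1^2D_j$. By Fano's inequality, for small $c_1$ the posterior probabilities $p_\omega$ satisfy

$$
\mathbb E\max_\omega p_\omega\le\frac{c_1^2D_j+\log2}{\log|\Omega_j|}\le\frac12.
$$

Averaged over independent random signs,

$$
\mathbb E\Big(\sum_\omega\varepsilon_\omega p_\omega\Big)^2=\mathbb E\sum_\omega p_\omega^2\le\frac12.
$$

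Fix signs for which the left side is at most $1/2$. The Bayes squared error for estimating $\varepsilon_\omega$ is then at least $1/2$, and it remains so with fewer observations. Given $n$, take the least $j$ with $N_j\ge n$. The minimax risk for $T_*$ is at least $\frac12 2^{-2j(s+\alpha t)}\ge cn^{-2\rho_*}$.

*Proof of Theorem 3.* Since $\rho_k>\rho_*$ for $k>K$, the minimum in (1) is attained. Choose the corresponding functional from D.1 or D.2.

For $(a,\alpha)=(0,1)$, this functional is either linear or $T_*$. In the second case, (19) with $k=2$ gives $\|Q_j(\psi(g)-\psi(g'))\|_2\le C\|Q_j(g-g')\|_2$. Summing the squares over $j$ proves the Lipschitz property. ∎

### D.3 Proof of Theorem 4

Take $T=T_2$, so that $T(\mathbf 1)=0$. Let $j$ be the least integer with $2^{j(2s+d/2)}\ge n/\sqrt\ell$, and let the $\xi_\lambda$ be independent random signs. Then $T(\mathbf 1+v_\xi)$ is the constant

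$$
\delta=2^{ja}\eta_j^2D_j\asymp(\sqrt\ell/n)^{\rho_2}.
$$

With $\xi'$ an independent copy of $\xi$, the likelihood ratio $\bar{\mathcal L}$ of the mixture satisfies

$$
\mathbb E_{\mathbf 1}\bar{\mathcal L}^2=\mathbb E\Big(1+\eta_j^2\sum_\lambda\xi_\lambda\xi'_\lambda\Big)^n\le\exp(D_jn^2\eta_j^4/2)\le n^{Cc_1^4}.
$$

The hypothesis and Markov's inequality give $\Pr_{\mathbf 1}(|\hat T|>\delta/2)=O(n^{-2(\rho'-\rho_2)})$. Choose $c_1$ so that $Cc_1^4<\rho'-\rho_2$. By Cauchy–Schwarz, the probability of the same event under the mixture tends to zero. The average risk under the mixture is therefore at least $\delta^2/8$ for large $n$. ∎

## E Illustrative Examples

**Information-theoretic functionals.** Consider expressions built from $g_1,\dots,g_q$ by finitely many operations of two kinds:

1. integrating out some coordinates;
2. applying, pointwise to expressions already built, a function that is $C^{K+1}$ near the closure of the values they take as $g$ ranges over $\mathcal U$.

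Each expression $\Phi$ is a $C^{K+1}$ map from $\mathcal U$ to $C(\mathcal X)$. For $1\le k\le K+1$ and $p\in\{2,\infty\}$, it satisfies

$$
\|\Phi^{(k)}_g[v_1,\dots,v_k]\|_p\le C\|v_1\|_p\prod_{b\ge2}\|v_b\|_\infty.
$$

This follows by induction. It holds for $\Phi(g)=g_i$. Integration is a contraction in both norms. Under composition, each term of Faà di Bruno's formula has exactly one factor containing $v_1$; bound that factor in $L_p$ and the others in $L_\infty$.

A real-valued expression therefore belongs to $\mathcal T(0,K,M)$ for some $M$. On $\mathcal U$, all densities and their marginals take values in a compact subset of $(0,\infty)$, so ratios, powers and logarithms are allowed. This covers Table 1 of [1]. Taking $K=3$ in (11) gives mean squared error $O(n^{-8s/(4s+d)}+n^{-1})$.

**Fisher divergence.** Let $w$ be a smooth weight vanishing on $\partial\mathcal X$, and let

$$
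T(g_1,g_2)=\int w\,g_1\,|\nabla\log g_1-\nabla\log g_2|^2=\int w\,F(g,\nabla g),
$$

where $F$ is smooth for positive densities. Take $a=2$. The derivative $T_g^{(k)}[v_1,\dots,v_k]$ is the integral of $wF^{(k)}(g,\nabla g)$ applied to the pairs $(v_b,\nabla v_b)$. One integration by parts removes the gradient from $v_1$, with no boundary term. This gives the bound $C\|v_1\|_2\prod_{b\ge2}\|v_b\|_{C^2}$ for every $k$.

Hence, for every $\alpha$, we have $T\in\mathcal T(2,\alpha,M)$ for some $M$. Taking $\alpha=2$, the estimator $\hat T_{\rm ad}$ attains the parametric rate and is asymptotically normal for all $2+d/4<s\le\bar s$.
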